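# Dynamic Matching with Lipschitz Weights via Multiscale Coarsening: Which Donor Populations Allow Near-Optimal Allocation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarsening gives near-optimal online matching policies when patients form large clusters of nearly identical members. With many clinical features, such clusters need not exist. We determine which donor populations allow vanishing regret for *every* waitlist, when donors arrive i.i.d. from a known distribution and weights are bounded Lipschitz functions of the donor.

The answer is given by *padding*, which measures how far apart small groups of donors can be kept. Regret per donor against the omniscient benchmark vanishes uniformly over a family of populations if and only if their padding does. Padding also gives the optimal rate up to a constant factor under a growth condition. For Gaussian features and a fixed Lipschitz constant, the optimal regret per donor over $T$ arrivals is $\Theta(1/\sqrt{\log T})$ in the worst case over all dimensions. One policy attains all of our upper bounds, and it does not need to know the geometry.

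## 1 Introduction

In online matching, each arrival must be assigned at once to a resource that a later arrival might use better. Heart transplantation is a leading example, because a donor organ cannot be stored. In the worst case, this lack of foresight costs a constant fraction of the total benefit, even when the donor distribution is known.

Zilberstein, Anagnostides, Sollie, Kilic, and Sandholm (2026) showed how structure in the data can remove this cost. They *coarsen* the waitlist into clusters of $b$ patients whose weights agree up to relative error $\delta$. Their competitive ratio tends to 1 as $b\to\infty$ and $\delta\to0$.

Their experiments suggest that this condition is only part of the explanation. Donors are described by 34 attributes, and the relative error of the patient clusters becomes large. The policy nevertheless reaches competitive ratio 0.91. There is also a general obstacle: covering a feature space by tight clusters can take exponentially many clusters in the dimension.

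This leaves two questions. Must a market be exponentially large in the dimension before foresight loses its value? If not, what property of the population decides the matter?

### 1.1 Our contributions

We answer both questions for i.i.d. donors and weights in $[0,1]$ that are Lipschitz in the donor's features. The waitlist is otherwise arbitrary. It may have any size, every patient has unit capacity, and no two patients need to be similar.

**A characterization.** Choose disjoint groups of donors, each of probability at most $\alpha$, so as to maximize the expected distance from a donor to the outside of its group. We call the maximum $\mathrm{pad}(\alpha)$. Regret per donor vanishes uniformly over a family of populations exactly when $\mathrm{pad}(\alpha)\to0$ uniformly as $\alpha\to0$ (Corollary 3).

**Optimal rates.** If padding grows at most like $\alpha^\kappa$ for some $\kappa<1/2$, the optimal regret per donor is $\Theta(\mathrm{pad}(1/T))$. For every population, padding determines the regret against the linear programming benchmark up to an arbitrarily small loss in the exponent and an additive $T^{-1/2}$ (Theorem 2 and Corollary 3).

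**No curse of dimensionality for Gaussian donors.** A population with few tight clusters has small padding. So does a Gaussian population of any dimension, because most of the mass of any small set lies near its boundary. With $L$-Lipschitz weights and $L$ fixed, the regret per donor is $O(L/\sqrt{\log T})$ in every dimension, and this is tight in dimension at least $T$ (Theorem 7). The result covers nonlinear survival models, including Cox models.

From a technical standpoint, we replace one partition by overlapping clusters of all sizes. The main step combines them so that size $b$ handles only about a $b^{-\kappa}$ fraction of the flow, for any $\kappa<1/2$.

## 2 Related work

**Online stochastic matching.** The optimal unweighted ratio is $1-e^{1-e}$ (Dütting et al., 2026). With edge weights and no disposal, it lies between 0.7002 and 0.70147 (Afshinmehr and Ashuri, 2026). Ratios near 1 are known for large capacities (Brubach et al., 2016), regular graphs of large degree (Cohen and Wajc, 2018), and clustered waitlists (Zilberstein et al., 2026). Braun et al. (2021) obtain ratio $1-\Theta(1/\log T)$ for values with monotone hazard rates that are independent across items or separable. Our weights may be nonlinear and arbitrarily dependent across patients, but our guarantee is additive.

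**Matching with features.** Kanoria (2022) and Chen et al. (2023) obtain optimal rates for spatial and feature-based matching. Their exponents deteriorate with the dimension, as do covering-number bounds for empirical optimal transport (Hundrieser et al., 2024). Constant competitive ratios for stochastic metric matching were recently proved by grouping nearby servers (Fakcharoenphol et al., 2026; Fan and Kang, 2026). A constant ratio does not give vanishing regret when the optimal cost per match is itself constant.

**Techniques we borrow.** Our online phase is the Fair-Bias rule of Gupta et al. (2019). The reduction from online regret to random subsets of offline nodes is theirs, and is also used by Chen et al. (2023). Padding is an averaged relative of the separation distance of Gromov (1999) and of padded decompositions (Gupta et al., 2003). The proofs use isolation by subsampling (Valiant and Vazirani, 1986), matching in successive rounds in the spirit of Rödl (1985), and attenuation (Brubach et al., 2020).

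## 3 Online stochastic matching with Lipschitz weights

We state the model, the policy, and the main result. Proofs are in the appendix.

### 3.1 Model and linear programming benchmark

A *donor population* is a separable metric space $(X,d)$ with $d\le1$ and a known Borel probability measure $\nu$. In each of $T$ rounds, an independent donor $Y\sim\nu$ arrives. It is irrevocably matched to a free patient from a finite waitlist $U$, or discarded.

**Assumption 1 (Lipschitz weights).** Matching donor $y$ to patient $u$ earns $w_u(y)$, where $w_u:X\to[0,1]$ is 1-Lipschitz.

For $L$-Lipschitz weights on Euclidean space, take $d(y,y')=\min\{1,L\|y-y'\|\}$.

Let $\mathrm{OPT}$ be the maximum weight of a matching in hindsight. The usual linear program is

$$
\mathrm{LP}=\max\Big\{T\,\mathbb E\sum_u x_u(Y)w_u(Y):\ x\ge0,\ \ \sum_u x_u(y)\le1\ \ \forall y,\ \ T\,\mathbb E x_u(Y)\le1\ \ \forall u\Big\}. \tag{1}
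$$

The conditional matching probabilities of the omniscient policy are feasible, so $\mathbb E[\mathrm{OPT}]\le\mathrm{LP}$. The optimal regret per donor is

$$
\mathrm{Reg}(T)=\sup_{U,w}\ \inf_{\mathsf{ALG}}\ \frac{\mathbb E[\mathrm{OPT}]-\mathbb E[\mathsf{ALG}]}{T},
$$

where the supremum is over all waitlists satisfying Assumption 1. Define $\mathrm{Reg}^{\mathrm{LP}}(T)\ge\mathrm{Reg}(T)$ in the same way, with $\mathrm{LP}$ in place of $\mathbb E[\mathrm{OPT}]$. On instances with $\mathbb E[\mathrm{OPT}]=\Omega(T)$, vanishing regret gives a competitive ratio tending to 1.

### 3.2 The policy

Add a dummy donor $*$ at distance 1 from all others, with all weights zero. Let $k$ be the power of two in $[2T,4T)$, and set

$$\bar\nu=(T/k)\,\nu+(1-T/k)\,\delta_* .$$

A *plan* for a finite set $S$ of offline nodes is a coupling of the uniform distribution on $S$ with $\bar\nu$. Let $\mathrm{val}(S)$ be the largest expected weight of a plan.

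> **Algorithm 1.**
>
> **Offline phase.**
> 1. Solve (1), and give patient $u$ the load $T\,\mathbb E x_u(Y)$.
> 2. Starting from singletons, merge two groups whenever their total load is at most 1. At most $2T$ groups remain.
> 3. Treat group $G$ as one node of unit capacity with weight $\max_{u\in G}w_u$. Add zero-weight nodes to obtain a set $S$ of $k$ nodes.
>
> **Online phase.** Repeat $k$ times:
>
> 4. With probability $T/k$, let $y$ be the next donor, stopping if none remains. Otherwise let $y=*$.
> 5. Draw a node from an optimal plan for $S$, conditioned on $y$, and delete it from $S$. If neither the node nor the donor is a dummy, match $y$ to the best patient in that group.

The policy does not use the metric $d$. Its guarantee therefore holds simultaneously for every metric under which Assumption 1 is satisfied.

### 3.3 Padding determines the regret

With the convention $d(y,\emptyset)=1$, define

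$$
\mathrm{pad}(\alpha)=\sup\sum_i\int_{A_i}d(y,X\setminus A_i)\,d\nu(y).
$$

The supremum is over finite families of disjoint Borel sets with $\nu(A_i)\le\alpha$. Padding is nondecreasing and equals 1 for $\alpha\ge1$. For $\kappa>0$, put

$$
\Psi_\kappa(T)=\sup_{1/T\le\alpha\le1}\frac{\mathrm{pad}(\alpha)}{(\alpha T)^\kappa}.
$$

Here $\alpha T$ is the expected number of arrivals from a group of mass $\alpha$, so it plays the role of a cluster size. Throughout, $c$ and $C$ denote positive absolute constants, and subscripts show any dependence on parameters.

**Theorem 2.** *The following hold for every donor population and every $T$.*

1. *Under Assumption 1, for every $\kappa\in(0,1/2)$, Algorithm 1 satisfies*
$$\mathbb E[\mathsf{ALG}]\ge\mathrm{LP}-C_\kappa\,T\,\Psi_\kappa(T).$$
2. $\mathrm{Reg}(T)\ge c\,\mathrm{pad}(1/T)-C/T$.
3. $\mathrm{Reg}^{\mathrm{LP}}(T)+T^{-1/2}\ge c\,\Psi_{1/2}(T)$.

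**Corollary 3.**

1. *Over any family of donor populations, $\mathrm{Reg}(T)\to0$ uniformly as $T\to\infty$ if and only if $\mathrm{pad}(\alpha)\to0$ uniformly as $\alpha\to0$.*
2. *Fix $\kappa\in(0,1/2)$ and $B\ge1$. Suppose $\mathrm{pad}(\alpha)\le B(\alpha T)^\kappa\,\mathrm{pad}(1/T)$ for all $\alpha\in[1/T,1]$. If $T$ is sufficiently large in terms of $\kappa$ and $B$, then $\mathrm{Reg}(T)=\Theta_{\kappa,B}(\mathrm{pad}(1/T))$.*
3. *For every population, every $T$, and every $\epsilon\in(0,1)$,*
$$c\,\Psi_{1/2}(T)\le\mathrm{Reg}^{\mathrm{LP}}(T)+T^{-1/2}\le C_\epsilon\,\Psi_{1/2}(T)^{1-\epsilon}.$$

Clustering the donors is one way to bound the padding. Suppose $X$ is partitioned into $K$ Borel parts of diameter at most $\delta$. If $d(y,X\setminus A_i)>\delta$, then the part containing $y$ lies inside $A_i$ and has mass at most $\alpha$. Hence $\mathrm{pad}(\alpha)\le\delta+K\alpha$, and the regret is $O_\kappa(\delta+(K/T)^\kappa)$. This is a donor-side analogue of the tradeoff of Zilberstein et al., with $b=T/K$.

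**Remark 4.** Sample access to $\nu$ suffices. With polynomially many samples and linear programs of size polynomial in $|U|$ and $T$, part 1 of Theorem 2 holds with $\mathbb E[\mathrm{OPT}]$ in place of $\mathrm{LP}$ (Appendix A.3).

## 4 Overlapping $b$-clustering

A plan is *$b$-spread* if, conditioned on any donor, each node has probability at most $1/b$. Routing a donor to a cluster of $b$ patients and choosing one uniformly has this property. A spread plan also allows every donor to have its own cluster. Let $\mathrm{val}_b(S)$ be the largest expected weight of a $b$-spread plan.

The first lemma shows that small padding creates cheap overlapping clusters on every waitlist.

**Lemma 5 (Clusters from geometry).** *If $S$ has $n$ nodes satisfying Assumption 1, then for every integer $1\le b\le n$,*
$$\mathrm{val}(S)-\mathrm{val}_b(S)\le11\,(2+\log_2b)\,\mathrm{pad}(4b/n).$$

The second lemma shows that these clusters hedge against losing a random half of the nodes.

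**Lemma 6 (Multiscale coarsening).** *Let $S$ have an even number $n$ of nodes with weights in $[0,1]$. Let $\kappa\in(0,1/2)$ and $M\ge n^{-\kappa}$. Suppose that*
$$\mathrm{val}(S)-\mathrm{val}_b(S)\le Mb^\kappa\qquad\text{for all integers }1\le b\le n.$$
*Then a uniformly random half $H\subset S$ satisfies $\mathbb E\,\mathrm{val}(H)\ge\mathrm{val}(S)-C_\kappa M$.*

Using a single cluster size gives a loss of order $Mb^\kappa+b^{-1/2}$, the second term coming from unmatched flow. For small $M$, no choice of $b$ makes this $O(M)$. We instead match most of the flow at a constant cluster size, pass the remainder to a larger size, and repeat. The difficulty is that the remainders are dependent and may be biased. The proof keeps their means exactly uniform and controls their dependence through Lipschitz bounds in $L^2$.

## 5 Application to heart transplant allocation

Suppose a donor consists of one of $K$ discrete classes, such as blood type and region, and an independent standard Gaussian vector in $\mathbb R^D$. The class probabilities are arbitrary. Weights lie in $[0,1]$ and are $L$-Lipschitz within each class. Different classes are at distance 1, so their weights are unrelated and incompatibility is allowed.

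**Theorem 7.** *In this model, for every dimension $D$, every waitlist, and every $T\ge2$, Algorithm 1 satisfies*
$$\frac{\mathrm{LP}-\mathbb E[\mathsf{ALG}]}{T}\le C\Big(\frac{L}{\sqrt{\log T}}+\frac{K}{T^{1/4}}\Big).$$
*Conversely, if $K=1$, $D\ge T$, and $T$ is sufficiently large in terms of $L$, then $\mathrm{Reg}(T)\ge cL/\sqrt{\log T}$.*

By composition, the upper bound also covers features that are a class-dependent Lipschitz image of a Gaussian, with $L$ multiplied by the Lipschitz constant of the map. Examples include correlated Gaussians, the uniform distribution on a cube, and strongly log-concave distributions (Caffarelli, 2000).

**Cox weights.** Let $S_0$ be a baseline survival curve. Let $h_u\ge0$ be patient $u$'s expected waitlist survival as a fraction of a horizon $t_0$. The normalized benefit of a transplant is

$$
w_u(y)=\Big(\frac1{t_0}\int_0^{t_0}S_0(t)^{\exp(\langle\beta_u,y\rangle+c_u)}\,dt-h_u\Big)_+ .
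$$

Since $|s\ln s|\le1/e$ on $[0,1]$, this function is $\|\beta_u\|/e$-Lipschitz. Theorem 7 therefore allows arbitrary patient-specific coefficients $\beta_u$ of bounded norm.

**A waitlist with no clusters.** Let $\bar\Phi$ be the standard Gaussian tail, and define $a$ by $\bar\Phi(a)=1/T$. Take $D=|U|=T$ and $w_u(y)=\min\{1,(y_u-a+1/2)_+\}$. Any two patients have weights 0 and 1 on a set of donors of positive probability. Hence no cluster of size at least two has relative error $\delta<1$. Sending each donor to its largest coordinate shows that $\mathrm{LP}\ge(1/2-o(1))T$. Algorithm 1 thus has competitive ratio $1-O(1/\sqrt{\log T})$ on this waitlist.

**Concentration alone is insufficient.** For the uniform distribution on $\{0,1\}^D$ with $2^D\ge T$, singletons give $\mathrm{pad}(1/T)\ge\min\{1,L\}$. So some $L$-Lipschitz waitlist forces constant regret per donor for large $T$, although the features are independent and bounded.

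## 6 Conclusions

For bounded Lipschitz weights and known i.i.d. arrivals, the only obstruction to uniformly vanishing regret is a substantial mass of rare, well-separated donor groups. A small number of tight clusters rules this out, and so does Gaussian isoperimetry in any dimension.

Our constants are not optimized and give no numerical guarantee at present transplant volumes. We assume a static waitlist and known weights. Outside the growth condition of Corollary 3, the exact rate against the omniscient benchmark remains open.

## Appendix A: Omitted proofs

We use two standard facts about the standard Gaussian measure $\gamma_D$ (Ledoux, 2001). Write $\Phi=1-\bar\Phi$.

- *Concentration.* An $\ell$-Lipschitz function $Z$ has $\mathrm{Var}(Z)\le\ell^2$ and $\mathbb P(|Z-\mathbb EZ|>t)\le2e^{-t^2/(2\ell^2)}$.
- *Isoperimetry.* The $t$-neighborhood of a Borel set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma_D(A))+t)$.

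We also use *completion*. A nonnegative measure whose marginals are dominated by those of a plan extends to a plan: add the normalized product of the two deficits. This does not decrease its weight.

### A.1 Proof of Lemma 5

If $4b\ge n$, then $\mathrm{pad}(4b/n)=1$ and the claim is trivial. Assume $4b<n$. Let $\Delta_b=\{x\in[0,1/b]^S:\sum_ux_u=1\}$. For $Y\sim\bar\nu$ and $p\in\mathbb R^S$, define

$$
\mathcal D(p)=\frac1n\sum_up_u+\mathbb E\max_{x\in\Delta_b}\sum_ux_u\,(w_u(Y)-p_u).
$$

This function is convex and unchanged by adding a constant to all prices. It is coercive modulo constants, because the uniform vector lies in the relative interior of $\Delta_b$. Let $p$ be a minimizer.

Every subgradient of the expectation of a finite, integrable convex function is the expectation of a measurable selection of subgradients (Bertsekas, 1973). Since $0\in\partial\mathcal D(p)$, there is a selection $x(y)$ of maximizers with $\mathbb Ex_u(Y)=1/n$ for all $u$. It defines a $b$-spread plan of weight $\mathcal D(p)$.

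Put $z_u=w_u-p_u$, with pointwise order statistics $z_{(1)}\ge\dots\ge z_{(n)}$. All of these functions are 1-Lipschitz. Every plan has weight at most $\frac1n\sum_up_u+\mathbb Ez_{(1)}$, while $\mathcal D(p)\ge\frac1n\sum_up_u+\mathbb Ez_{(b)}$. Therefore

$$
\mathrm{val}(S)-\mathrm{val}_b(S)\le\mathbb E[z_{(1)}-z_{(b)}]. \tag{2}
$$

Moreover, $z_u>z_{(b)}$ forces $x_u=1/b$. So $\bar\nu(z_u>z_{(b)})\le b/n$.

For $I\subseteq S$ and $u\in I$, let

$$h_u=\big(z_u-\max(\{z_{(b)}\}\cup\{z_v:v\in I\setminus\{u\}\})\big)_+ .$$

The sets $A_u=\{h_u>0\}$ are disjoint and have $\bar\nu$-measure at most $b/n<1/4$. They exclude $*$, whose mass is at least $1/2$, and they have $\nu$-measure at most $4b/n$. Since $h_u$ is 2-Lipschitz, $h_u(y)\le2d(y,X\setminus A_u)$ on $A_u$. Hence

$$
\mathbb E\sum_{u\in I}h_u(Y)\le2\,\mathrm{pad}(4b/n). \tag{3}
$$

The sum $\sum_{u\in I}h_u(y)$ is the length of the set of $t\in[z_{(b)}(y),z_{(1)}(y))$ for which exactly one $u\in I$ has $z_u(y)>t$. For each $t$ in this interval, the number $N$ of nodes of $S$ with $z_u(y)>t$ lies in $[1,b-1]$.

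Now include each node in $I$ independently with probability $q$. One of the values $q=2^{-i}$, $0\le i\le\lceil\log_2b\rceil$, lies in $(1/(2N),1/N]$. For that value, exactly one of the $N$ nodes is included with probability $Nq(1-q)^{N-1}\ge1/(2e)$. Averaging (3) over $I$ and summing over these values of $q$ gives

$$\mathbb E[z_{(1)}-z_{(b)}]\le4e\,(2+\log_2b)\,\mathrm{pad}(4b/n).$$

Together with (2), this proves the lemma. ∎

### A.2 Proof of Lemma 6

**Step 1: random capacities.** Let $\mu$ be uniform on $S$. For independent standard Gaussians $G_u$, put

$$\xi_u=4\,(2\Phi(G_u)-1)_+\in[0,4].$$

Then $\mathbb P(\xi_u>0)=1/2$, $\mathbb E[\xi_u\mid\xi_u>0]=2$, and $\xi_u$ is a 4-Lipschitz function of $G_u$. In this proof, $\mathbb E$ and $\mathbb P$ refer to $\xi$. Lipschitz constants refer to the $L^2(\mu)$ distance between vectors $\xi\in[0,4]^S$.

We will construct a random flow whose node marginal is at most $\xi\mu$ and whose donor marginal is at most $\bar\nu$.

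**Step 2: parameters.** Since $2\kappa<1$, we can fix $\rho\in(0,1/2]$ with $\rho\,(60/\rho)^{2\kappa}<1$. Set

$$
\theta_j=\theta_0\rho^j,\qquad \sigma_j=\theta_j+\tfrac14\theta_{j+1},\qquad \lambda_j=\theta_j+\sigma_j-\theta_{j+1},\qquad \varepsilon_j=10^{-4}\theta_{j+2},
$$

where $\theta_0\in[1/4,1/2]$ is determined by $\theta_0+\sum_{j\ge0}\sigma_j=1$. Then $\sum_j\lambda_j=1$ and $\lambda_j\le\rho^j$.

Let $b_j=\lceil K_0(60/\rho)^{2j}\rceil$, with $K_0$ sufficiently large in terms of $\rho$. Call a real function $Z$ of $\xi$ *$j$-stable* if it is $6\cdot30^j\sqrt{n/b_j}$-Lipschitz. As a function of $G$ in the Euclidean norm, it then has Lipschitz constant $\ell\le24(\rho/2)^j/\sqrt{K_0}$. Thus $\varepsilon_j/\ell\ge c\rho^22^j\sqrt{K_0}$. By Gaussian concentration, we can choose $K_0$ so that, for all $j$, every $j$-stable $Z$ satisfies

$$
\mathbb E|Z-\mathbb EZ|\le\varepsilon_j,\qquad \mathbb P(|Z-\mathbb EZ|>\varepsilon_j)\le\varepsilon_j. \tag{4}
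$$

Let $J$ be the first index with $b_J>n$. For $j<J$, fix an optimal $b_j$-spread plan $\pi_j$.

**Step 3: invariants.** Before round $j$ there is leftover node mass $a_j(u)$ and leftover donor mass $r_j(y)$. Initially $a_0=\theta_0\xi$ and $r_0=\theta_0$. Round $j$ releases fresh node mass $\sigma_j\xi$ and fresh donor mass $\sigma_j$, and sends a flow $F_j\pi_j$ with $F_j(u,y)\ge0$.

Write $\langle\cdot\rangle_u$ and $\langle\cdot\rangle_y$ for conditional averages under $\pi_j$ given the node $u$ and given the donor $y$, respectively. The leftovers are updated by

$$
a_{j+1}(u)=a_j(u)+\sigma_j\xi_u-\langle F_j\rangle_u,\qquad r_{j+1}(y)=r_j(y)+\sigma_j-\langle F_j\rangle_y. \tag{5}
$$

We maintain three properties, all of which hold at $j=0$.

- **(a)** For all $u$ and $y$, we have $0\le a_j(u)\le4$, $0\le r_j(y)\le1$, and $\mathbb Ea_j(u)=\mathbb Er_j(y)=\theta_j$.
- **(b)** The maps $\xi\mapsto a_j\in L^2(\mu)$ and $\xi\mapsto r_j\in L^2(\bar\nu)$ are $30^j$-Lipschitz.
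- **(c)** For all $y$, we have $\mathbb E|r_j(y)-\theta_j|\le\theta_{j+1}/100$.

**Step 4: one round.** Abbreviate $\theta=\theta_j$, $\theta'=\theta_{j+1}$, $\sigma=\sigma_j$, $\varepsilon=\varepsilon_j$, and $\Lambda=30^j$.

To *trim* a bounded nonnegative function $z$ on a probability space, replace it by $(z-\tau)_+$, where $\tau\ge0$ is the least value that makes its mean at most $\sigma$. This is the $L^2$ projection onto the convex set of nonnegative functions of mean at most $\sigma$. It is therefore 1-Lipschitz.

The flow has two parts. The first sends leftover nodes to fresh donors. For each $y$, let $A(\cdot,y)$ be $a_j$ trimmed with respect to $\pi_j(\cdot\mid y)$.

The second sends leftover donors to fresh nodes. Put

$$g(y)=\frac{r_j(y)}{\max\{1/2,\langle\xi\rangle_y\}}\in[0,2].$$

For each $u$, let $g'(u,\cdot)$ be $g$ trimmed with respect to $\pi_j(\cdot\mid u)$, and set $B(u,y)=\xi_u\,g'(u,y)$. By construction,

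$$
\langle A\rangle_u\le a_j(u),\qquad\langle A\rangle_y\le\sigma,\qquad\langle B\rangle_u\le\sigma\xi_u,\qquad\langle B\rangle_y\le r_j(y). \tag{6}
$$

*Lipschitz bounds.* Conditional averaging contracts $L^2$ norms. The function $t\mapsto1/\max\{1/2,t\}$ is bounded by 2 and is 4-Lipschitz. Hence $g\in L^2(\bar\nu)$ has Lipschitz constant at most $2\Lambda+4\le6\Lambda$. As elements of $L^2(\pi_j)$, the functions $A$, $g'$, and $B$ then have Lipschitz constants at most $\Lambda$, $6\Lambda$, and $24\Lambda+2$.

Since $\pi_j$ is $b_j$-spread, its conditional laws have densities at most $n/b_j$ with respect to $\mu$ and $\bar\nu$. So $L^2$ norms under these laws exceed those under $\mu$ and $\bar\nu$ by a factor of at most $\sqrt{n/b_j}$. It follows that, for fixed $u$ and $y$, the quantities

$$\langle a_j\rangle_y,\qquad\langle\xi\rangle_y,\qquad\langle g\rangle_u,\qquad\langle\eta A\rangle_y$$

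are $j$-stable. Here $\eta(u,y)\in[0,1]$ is any deterministic function.

*Means.* Using $|1/\max\{1/2,t\}-1|\le2|t-1|$, property (c), and (4),

$$
\mathbb E|g(y)-\theta|\le2\,\mathbb E|r_j(y)-\theta|+2\theta\,\mathbb E|\langle\xi\rangle_y-1|\le\theta'/40 .
$$

Thus $\mathbb E\langle g\rangle_u\le\theta+\theta'/40$, while $\mathbb E\langle a_j\rangle_y=\theta$. Both are less than $\sigma-\varepsilon$. By (4), each individual trimming changes its input with probability at most $\varepsilon$. For every pair $(u,y)$, this gives

$$
\mathbb EA\ge\theta-4\varepsilon,\qquad\mathbb E[\xi_u(g-g')]\le8\varepsilon,\qquad|\mathbb EB-\theta|\le\theta'/10+8\varepsilon\le\theta'/4. \tag{7}
$$

Since $\lambda_j=2\theta-\frac34\theta'$, we obtain $\mathbb EB\le\lambda_j\le\mathbb EA+\mathbb EB$. Define

$$\eta=\frac{\lambda_j-\mathbb EB}{\mathbb EA}\in[0,1],\qquad F_j=\eta A+B .$$

Then $\mathbb EF_j(u,y)=\lambda_j$ exactly, for every pair.

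**Step 5: the invariants persist.** By (5) and (6), the new leftovers are nonnegative. They are at most the total mass released, which is at most $\xi_u\le4$ for nodes and 1 for donors. Their means are $\theta+\sigma-\lambda_j=\theta'$. This proves (a).

The Lipschitz constant of $F_j\in L^2(\pi_j)$ is at most $25\Lambda+2$. By (5), the new leftovers have Lipschitz constants at most $26\Lambda+3\le30\Lambda$. This proves (b).

For (c), write $r_{j+1}(y)=Q+\sigma-\langle\eta A\rangle_y$, where

$$
Q=r_j(y)-\langle B\rangle_y=\big(r_j(y)-g(y)\langle\xi\rangle_y\big)+\langle\xi(g-g')\rangle_y\ge0 .
$$

The first term is at most 1 and vanishes unless $\langle\xi\rangle_y<1/2$. So (4) and (7) give $\mathbb EQ\le9\varepsilon$. Applying (4) to $\langle\eta A\rangle_y$ yields

$$\mathbb E|r_{j+1}(y)-\theta'|\le2\,\mathbb EQ+\varepsilon\le19\varepsilon\le\theta_{j+2}/100 .$$

**Step 6: conclusion.** By (5) and (a), the flow $\sum_{j<J}F_j\pi_j$ has marginals at most $\xi\mu$ and $\bar\nu$. Its expected weight is $\sum_{j<J}\lambda_j\mathrm{val}_{b_j}(S)$.

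Take its conditional expectation given $S'=\{u:\xi_u>0\}$. The resulting flow uses only $S'$ and puts mass at most $2/n$ on each node. Add or delete uniformly random nodes to turn $S'$ into a set $H$ of size $n/2$, which is uniform by symmetry. Deletions lose expected weight at most $\frac2n\mathbb E\big||S'|-n/2\big|\le n^{-1/2}$. After completion,

$$
\mathrm{val}(S)-\mathbb E\,\mathrm{val}(H)\le\sum_{j<J}\lambda_j\big(\mathrm{val}(S)-\mathrm{val}_{b_j}(S)\big)+\sum_{j\ge J}\lambda_j+n^{-1/2}.
$$

For $j\ge J$ we have $1\le Mb_j^\kappa$, and also $n^{-1/2}\le M$. The right side is therefore at most $M+M\sum_{j\ge0}\rho^jb_j^\kappa$. This series converges by the choice of $\rho$. ∎

### A.3 Proof of Theorem 2, part 1, and Remark 4

After merging, any two groups have total load greater than 1. The loads sum to at most $T$, so there are at most $2T$ groups. A maximum of 1-Lipschitz functions is 1-Lipschitz, so the groups satisfy Assumption 1.

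Let $v_m$ be the expectation of $\mathrm{val}(S_m)$ for a uniformly random $m$-subset $S_m$ of the $k$ nodes. Averaging plans over subsets shows that $v_m$ is nondecreasing in $m$.

Give group $G$ the donor measure $\frac Tk\sum_{u\in G}x_u\,d\nu$. This flow has node masses at most $1/k$, donor marginal at most $\bar\nu$, and weight at least $\mathrm{LP}/k$. By completion, $kv_k\ge\mathrm{LP}$.

Suppose first that the supply of donors is unlimited. In each round, $y$ has law $\bar\nu$, so the deleted node is uniform among those remaining. The remaining set is therefore always a uniformly random subset, and the total expected reward is $\sum_{m=1}^kv_m$. The number of real donors requested is $N\sim\mathrm{Bin}(k,T/k)$. Stopping after $T$ of them loses at most $\mathbb E(N-T)_+\le\sqrt T$. Hence

$$
\mathrm{LP}-\mathbb E[\mathsf{ALG}]\le\sum_{m=1}^k(v_k-v_m)+\sqrt T. \tag{8}
$$

Write $\Psi=\Psi_\kappa(T)$. Then $\Psi\ge T^{-\kappa}$, and $\mathrm{pad}(\alpha)\le\Psi(\alpha T)^\kappa$ for every $\alpha\ge1/T$. Put $\kappa'=(\kappa+1/2)/2$. For a set $S$ of $n\le k<4T$ nodes, Lemma 5 gives

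$$
\mathrm{val}(S)-\mathrm{val}_b(S)\le11(2+\log_2b)\,\Psi\,(4bT/n)^\kappa\le Mb^{\kappa'},\qquad M=C_\kappa\Psi\,(T/n)^\kappa\ge n^{-\kappa'}.
$$

Lemma 6, with exponent $\kappa'$, now gives $v_n-v_{n/2}\le C_\kappa\Psi(T/n)^\kappa$ for even $n$. Summing over powers of two and using monotonicity, we get $v_k-v_m\le C_\kappa\Psi(T/m)^\kappa$ for all $m$. Finally, $\sum_{m\le k}(T/m)^\kappa\le8T$ and $\sqrt T\le T\Psi$. Substituting in (8) proves part 1. ∎

*Proof of Remark 4.* Let $\ell_u$ be the probability that $u$ is matched in hindsight. These are the loads of a feasible solution of (1) with value $\mathbb E[\mathrm{OPT}]$. Form the groups using the frequencies $\hat\ell_u$ from $N$ simulations, which lie in $[0,1]$ and sum to at most $T$. Scaling the feasible solution down to fit these loads loses at most $\mathbb E\|\ell-\hat\ell\|_1\le|U|/\sqrt N$.

In each online round, place $y$ at a uniformly random position among $N-1$ fresh samples from $\bar\nu$, in the manner of Chen et al. (2023). Follow an optimal coupling of the uniform distribution on $S$ with these $N$ points. By exchangeability, the deleted node is exactly uniform, and the expected reward is the expected value of the sample problem.

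Applying an optimal plan for $S$ to the samples gives node marginals with expected $\ell_1$ error at most $\sqrt{|S|/N}$. After removing the excess and completing, the sample problem has expected value at least $\mathrm{val}(S)-\sqrt{|S|/N}$. With $N=|U|^2+k^3$, the total additional loss is at most $2\le2T\Psi$. ∎

### A.4 Proof of Theorem 2, part 2

We build a waitlist that splits into separate single-patient problems. By adjusting $C$, we may assume $T\ge96$.

**One patient.** Suppose a weight function $w$ satisfies, for some $h>0$,

$$
\nu(w=h)\ge1/T,\qquad\nu(w=h/2)\ge1/T,\qquad\nu(w>0)\le48/T. \tag{9}
$$

Note that $(1-48/T)^T\ge4^{-48}$. So with probability at least $c$, the first donor of positive weight arrives by round $T/2$ and has weight $h/2$.

If the policy gives this donor to the patient, a donor of weight $h$ arrives later with probability at least $1-e^{-1/2}$. If it does not, no further donor of positive weight arrives with probability at least $4^{-48}$. Either event leaves the policy at least $h/2$ short of $\max_tw(Y_t)$. Its expected shortfall on this patient is therefore at least $ch$.

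**Choosing scales.** Take disjoint sets $A_i$ of mass at most $1/T$. Put $f_i=d(\cdot,X\setminus A_i)$, $f=\sum_if_i$, and $P=\mathbb Ef$. For $j\ge1$, let *layer* $j$ be $\{2^{-j}<f\le2^{-j+1}\}$, with mass $m_j$, and set $m_0=0$. Then $\sum_j2^{-j}m_j\ge P/2$.

We have

$$\sum_j2^{-j}(m_{j-1}+m_{j+1})\le\tfrac52\sum_j2^{-j}m_j .$$

So the indices with $m_{j-1}+m_{j+1}\le5m_j$ carry at least half of $\sum_j2^{-j}m_j$. Among them, keep the best residue class modulo 3, and call it $\mathcal J$. Then $\sum_{j\in\mathcal J}2^{-j}m_j\ge P/12$.

For $j\in\mathcal J$, let *zone* $j$ be the union of layers $j-1$, $j$, and $j+1$. These zones are disjoint, and zone $j$ has mass at most $6m_j$. Define

$$\tau_j(s)=\min\{2^{-j-1},\ (s-2^{-j-1})_+,\ (2^{-j+2}-s)_+\}.$$

The function $\tau_j\circ f_i$ is 1-Lipschitz. It vanishes outside the part of $A_i$ in zone $j$, and it equals $2^{-j-1}$ on the part of $A_i$ in layer $j$.

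**Building the waitlist.** For each $j\in\mathcal J$, greedily collect the sets $A_i$ into bins that each meet layer $j$ in mass between $1/T$ and $2/T$. This gives at least $(Tm_j-1)/2$ bins. At most $Tm_j/4$ of them meet zone $j$ in mass greater than $24/T$. Discard those and pair up the rest, obtaining at least $Tm_j/8-1$ pairs.

For each pair $(I,I')$, create a patient with weight

$$w=\max\Big\{\max_{i\in I}\tau_j\circ f_i,\ \tfrac12\max_{i\in I'}\tau_j\circ f_i\Big\}.$$

It satisfies Assumption 1, and it satisfies (9) with $h=2^{-j-1}$.

Different patients have positive weight on disjoint sets of donors. Hence the waitlist is finite and $\mathrm{OPT}=\sum_u\max_tw_u(Y_t)$. Every policy thus has total regret at least

$$c\sum_{j\in\mathcal J}2^{-j}(Tm_j/8-1)\ge c\,(TP/96-1).$$

Divide by $T$ and take the supremum over the sets $A_i$. ∎

### A.5 Proof of Theorem 2, part 3, and Corollary 3

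Values $\alpha>1/2$ contribute at most $\sqrt{2/T}$ to $\Psi_{1/2}(T)$. So fix $\alpha\in[1/T,1/2]$ and disjoint sets $A_i$ of mass at most $\alpha$. Define $f_i$ and $P$ as above, and let $q_i(t)=\nu(f_i>t)$.

For each integer $j\ge1$ such that $t_{ij}=\sup\{t\ge0:Tq_i(t)\ge j\}$ is positive, create a patient with weight $\min\{f_i,t_{ij}\}$. The sets $\{f_i\ge t_{ij}\}$ are nested in $j$ and have mass at least $j/T$. We can therefore fractionally assign donor mass $1/T$ to each patient at its full weight. This gives

$$\mathrm{LP}\ge\sum_{i,j}t_{ij}=\sum_i\int_0^1\lfloor Tq_i(t)\rfloor\,dt .$$

Let $N_i(t)\sim\mathrm{Bin}(T,q_i(t))$ count the donors with $f_i>t$. Counting the edges of weight above each threshold shows that

$$\mathrm{OPT}\le\sum_i\int_0^1\min\{N_i(t),\lfloor Tq_i(t)\rfloor\}\,dt .$$

For $N\sim\mathrm{Bin}(T,q)$ with $1/T\le q\le1/2$, we have $\mathbb E(\lfloor Tq\rfloor-N)_+\ge c\sqrt{Tq}$. For bounded $Tq$, this follows from $\mathbb P(N=0)\ge4^{-Tq}$. For large $Tq$, it follows from $\mathbb E|N-Tq|\ge c\sqrt{Tq}$, which is Hölder's inequality applied to the second and fourth central moments.

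Since $\sqrt{Tq}\ge Tq/\sqrt{\alpha T}$ for $q\le\alpha$, we obtain

$$
\frac{\mathrm{LP}-\mathbb E[\mathrm{OPT}]}T\ge\frac c{\sqrt{\alpha T}}\sum_i\int_0^{s_i}q_i(t)\,dt,\qquad s_i=\inf\{t\ge0:Tq_i(t)<1\}.
$$

The sets $A_i'=\{f_i>s_i\}$ are disjoint and have mass at most $1/T$. Also $(f_i-s_i)_+\le d(\cdot,X\setminus A_i')$. Hence $\sum_i\int_{s_i}^1q_i(t)\,dt\le\mathrm{pad}(1/T)$, and the sum in the last display is at least $P-\mathrm{pad}(1/T)$. Taking the supremum over the sets $A_i$ gives

$$\mathrm{Reg}^{\mathrm{LP}}(T)\ge c\,\frac{\mathrm{pad}(\alpha)-\mathrm{pad}(1/T)}{\sqrt{\alpha T}} .$$

Adding part 2 and using $\alpha T\ge1$ proves part 3. ∎

*Proof of Corollary 3.* In item 1, necessity is part 2 of Theorem 2. Sufficiency follows from part 1 and the bound $\Psi_\kappa(T)\le\max\{\mathrm{pad}(T^{-1/2}),T^{-\kappa/2}\}$.

In item 2, the hypothesis gives $\Psi_\kappa(T)\le B\,\mathrm{pad}(1/T)$. At $\alpha=1$, it also gives $\mathrm{pad}(1/T)\ge T^{-\kappa}/B$, which absorbs the term $C/T$ in the lower bound.

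In item 3, $\mathrm{pad}\le1$ implies $\Psi_\kappa\le\Psi_{1/2}^{2\kappa}$. Take $2\kappa=1-\epsilon$, and note that $T^{-1/2}\le\Psi_{1/2}\le1$. ∎

### A.6 Proof of Theorem 7

**Upper bound.** Let $A\subset\mathbb R^D$ have Gaussian measure $\bar\Phi(a)$ with $a>0$. The $t$-neighborhood of $\{y:\mathrm{dist}(y,A^c)>t\}$ lies in $A$. By isoperimetry,

$$\gamma_D\{y:\mathrm{dist}(y,A^c)>t\}\le\bar\Phi(a+t)\le e^{-at}\gamma_D(A).$$

Integrating over $t$ gives $\int_A\mathrm{dist}(y,A^c)\,d\gamma_D\le\gamma_D(A)/a$.

Now take disjoint donor sets of mass at most $\alpha\le1/16$. Classes of probability below $\sqrt\alpha$ contribute at most $K\sqrt\alpha$ to the padding. Within every other class, each set has Gaussian measure at most $\sqrt\alpha$. Therefore

$$\mathrm{pad}(\alpha)\le\frac L{\bar\Phi^{-1}(\sqrt\alpha)}+K\sqrt\alpha\le\frac{CL}{\sqrt{\log(1/\alpha)}}+K\sqrt\alpha .$$

By adjusting $C$, we may assume $T^{-1/4}\le1/16$. Use this bound for $\alpha\le T^{-1/4}$, and use $\mathrm{pad}\le1$ otherwise. This gives

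$$\Psi_{1/3}(T)\le\frac{CL}{\sqrt{\log T}}+KT^{-1/3}+T^{-1/4}.$$

The upper bound now follows from part 1 of Theorem 2.

**Lower bound.** Define $a$ by $\bar\Phi(a)=1/T$, so that $a=\Theta(\sqrt{\log T})$. For $i\le T$, let

$$A_i=\{y:\ y_i>a,\ \ y_j\le a\text{ for all }j\le T,\ j\ne i\}.$$

These sets are disjoint and have mass at most $1/T$. Since $\bar\Phi(a\pm1/a)=\Theta(1/T)$, the event

$$y_i>a+1/a,\qquad y_j\le a-1/a\quad\text{for all }j\le T,\ j\ne i$$

has probability at least $c/T$. On this event, the Euclidean distance from $y$ to $A_i^c$ is at least $1/a$. Thus $\mathrm{pad}(1/T)\ge c\min\{1,L/a\}$. Part 2 of Theorem 2 completes the proof. ∎
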